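# Dimension Independent Similarity by Charging the Rarer Word

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosagh Zadeh and Goel proved that their DISCO sampler estimates all cosine similarities of at least $\epsilon$ among $D$ indicator vectors with shuffle size $O(DL\log(D)/\epsilon)$. Here $L$ bounds the number of nonzeros in a coordinate, and the dimension does not appear. This note proves the shuffle bound by a direct count, in which each coin flip is charged to the rarer of its two words. The count needs neither the AM–GM inequality nor a sum over pairs. It covers Dice and overlap similarity without change, and it reduces the streaming memory bound to a harmonic sum. All proofs are self-contained.

## 1. Introduction

Suppose that $N$ documents each contain at most $L$ words from a dictionary of size $D$, and that the similarity of every pair of words is wanted. A MapReduce job that emits every co-occurrence may produce $N\binom L2$ records. The DISCO scheme of Bosagh Zadeh and Goel (2013) instead flips a coin for each co-occurrence. If the words $x$ and $y$ occur in $\#(x)$ and $\#(y)$ documents, it emits the pair with probability $\gamma/\sqrt{\#(x)\#(y)}$, capped at 1. Their main theorem bounds the expected number of emissions by $\gamma LD$, whatever $N$ is. A value $\gamma=O(\log(D)/\epsilon)$ suffices to estimate all similarities of at least $\epsilon$.

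The new proof of this bound fits here in full.

> Give each coin to the rarer of its two words. A word $x$ then holds at most $(L-1)\#(x)$ coins, each of bias at most $\gamma/\#(x)$. So each of the $D$ words accounts for at most $\gamma(L-1)$ expected emissions.

The original proof is itself short. This one keeps only its last step, the count of the co-occurrences of one word, and removes the steps leading to it. It has three further advantages.

- It replaces three separate calculations, for cosine, overlap and Dice similarity.
- It bounds the load of each word, and not only the total.
- It applies directly when word counts change over time. The streaming theorem, which has the longest proof in the original paper, then needs no dyadic decomposition, auxiliary dataset or auxiliary algorithm.

The accuracy guarantee, the lower-bound example and the MinHash analysis follow the original paper. They are proved here so that the full result can be checked in one place, and no novelty is claimed for them.

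## 2. Formal Preliminaries

The documents $t_1,\dots,t_N$ are subsets of a dictionary of $D$ words. Each has size at most $L$, where $2\le L\le D$. Let $\#(x)$ be the number of documents containing $x$, and let $\#(x,y)$ be the number containing both $x$ and $y$. Words that never occur are discarded. A *pair* is an unordered pair of distinct words.

The three similarity measures below all have the form $s(x,y)=\#(x,y)/m(x,y)$.

| Measure | $m(x,y)$ | Shuffle bound in the original proof | Shuffle bound here |
|---|---|---|---|
| Cosine | $\sqrt{\#(x)\#(y)}$ | $\gamma LD$ | $\gamma(L-1)D$ |
| Overlap | $\min(\#(x),\#(y))$ | $2\gamma LD$ | $\gamma(L-1)D$ |
| Dice | $(\#(x)+\#(y))/2$ | $2\gamma LD$ | $\gamma(L-1)D$ |

In each case,
$$\#(x)\le\#(y)\quad\Longrightarrow\quad m(x,y)\ge\#(x). \tag{1}$$
In particular $s(x,y)\le1$. Throughout, $0<\epsilon\le1$ is the similarity threshold, $p>0$ controls the accuracy, and $\gamma=p/\epsilon$.

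Statements about probabilities, as opposed to expectations, use the standard method of Chernoff (1952). Let $X$ count the heads among independent coins with biases $q_i$, and let $\mu=\sum q_i$. For real $\lambda$ and $a$, Markov's inequality and $1+u\le e^u$ give
$$\Pr[\lambda X\ge\lambda a]\le e^{-\lambda a}\prod_i\bigl(1+q_i(e^\lambda-1)\bigr)\le\exp\bigl(\mu(e^\lambda-1)-\lambda a\bigr).$$
Let $\mu>0$ and $0<\delta<1$. Take first $\lambda=\ln(1+\delta)$, and then $\lambda=-\delta$ together with $e^{-\delta}<1-\delta+\delta^2/2$. This yields
$$\Pr[X\ge(1+\delta)\mu]\le\Bigl(\frac{e^\delta}{(1+\delta)^{1+\delta}}\Bigr)^{\mu},\qquad \Pr[X\le(1-\delta)\mu]<e^{-\mu\delta^2/2}. \tag{2}$$
The base in the first bound is at most $e^{-\delta^2/3}$, because its logarithm is the alternating series $-\delta^2/2+\delta^3/6-\delta^4/12+\cdots$. Taking $\lambda=1$ yields
$$\Pr[X\ge4B]\le e^{-2B}\qquad\text{for every }B\ge\mu. \tag{3}$$

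## 3. Complexity Measures

The *shuffle size* $S$ is the total number of records that the mappers emit. The *reduce-key complexity* is the largest number of records sent to one key. As in the original paper, reading the input is not charged, and the counts $\#(x)$ are available to all mappers and reducers. In the streaming model the counts are not known in advance, and the cost is the number of counters and records stored.

## 4. Related Work

Bosagh Zadeh and Goel (2013, Theorem 2) prove the shuffle bound through the chain
$$E[S]\le\gamma\sum_{x<y}\frac{\#(x,y)}{\sqrt{\#(x)\#(y)}}\le\frac\gamma2\sum_{x<y}\#(x,y)\Bigl(\frac1{\#(x)}+\frac1{\#(y)}\Bigr)\le\gamma\sum_x\frac1{\#(x)}\sum_y\#(x,y)\le\gamma LD.$$
It sums over pairs, splits each term by AM–GM, regroups the pieces by word, and counts the co-occurrences of a word. Bosagh Zadeh and Carlsson (2013) use the same chain for real matrices.

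Another short route applies Cauchy–Schwarz inside each document:
$$\sum_{x,y}\cos(x,y)=\sum_t\Bigl(\sum_{x\in t}\#(x)^{-1/2}\Bigr)^2\le L\sum_t\sum_{x\in t}\frac1{\#(x)}=LD.$$
This is an instance of a sparsity inequality familiar from parallel coordinate descent (Richtárik and Takáč, 2012; Qu and Richtárik, 2014). It relies on the product form of the cosine denominator, so it does not cover overlap similarity.

Both routes spread the cost of a pair over its two words and then collect the pieces. The proof here never splits a cost, so nothing has to be collected. The price is a constant: done carefully, either route gives $\gamma(L-1)D/2$ for cosine.

Sampling pairs with probabilities that depend on word frequencies goes back to Campagna and Pagh (2009). They sort each document by frequency to generate samples quickly, and the cited version of their paper bounds the cost in terms of the sum of all similarities. Campagna and Pagh (2010) treat streams in random order. Sharma, Seshadhri and Goel (2017) reduce communication by a different algorithm, which filters sampled pairs with hashes.

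Making the endpoint of lower degree responsible for an edge is a classical device in triangle counting (Chiba and Nishizeki, 1985; Suri and Vassilvitskii, 2011). The cancellation of $\#(x)$ coins against a bias proportional to $1/\#(x)$ appears in Bosagh Zadeh and Goel's analysis of MinHash, where each coin concerns only one word. The contribution here is to use the first idea to bring pair sampling within reach of the second. I know of no earlier analysis of DISCO that does so.

## 5. Algorithms and Methods

The algorithm is that of Bosagh Zadeh and Goel, including their correction for probabilities above 1. Put
$$q(x,y)=\min\{1,\ \gamma/m(x,y)\}.$$

> **Mapper$(t)$.** For each pair $\{x,y\}\subseteq t$, flip an independent coin of bias $q(x,y)$. On heads, emit one record with key $\{x,y\}$.
>
> **Reducer$(\{x,y\})$.** If $X_{xy}$ records arrive, report $\hat s(x,y)=X_{xy}/\min\{\gamma,m(x,y)\}$.

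A pair with no records has estimate 0.

### 5.1 Cosine Similarity

In this subsection $s$ is cosine similarity. Theorems 1–3 carry the same numbers as in the original paper.

**Theorem 1 (accuracy).** *If $s(x,y)\ge\epsilon$ and $0<\delta<1$, then*
$$\Pr[\hat s(x,y)>(1+\delta)s(x,y)]\le\Bigl(\frac{e^\delta}{(1+\delta)^{1+\delta}}\Bigr)^p,\qquad\Pr[\hat s(x,y)<(1-\delta)s(x,y)]<e^{-p\delta^2/2}.$$

*Proof.* If $m(x,y)<\gamma$, every co-occurrence is emitted and the estimate is exact. Otherwise $\hat s(x,y)=X_{xy}/\gamma$, and $X_{xy}$ is binomial with mean $\gamma s(x,y)\ge p$. Apply (2). ∎

Take $p=9\delta^{-2}\ln D$, so that each tail is at most $D^{-3}$. With probability at least $1-1/D$, all pairs of similarity at least $\epsilon$ then have relative error at most $\delta$. For fixed $\delta$ this is $p=\Theta(\log D)$. The original paper writes $p=2\log D$, but the union bound needs a constant that depends on $\delta$.

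**Theorem 2 (main theorem).** *On every dataset,*
$$E[S]\le\gamma(L-1)D\qquad\text{and}\qquad\Pr[S\ge4\gamma(L-1)D]\le e^{-2\gamma(L-1)D}.$$
*Conversely, there is a dataset with at least $(L-1)D/4$ pairs of similarity 1, on which $E[S]\ge\gamma(L-1)D/4$. Thus for $p=\Theta(\log D)$ the worst-case expected shuffle size is $\Theta(DL\log(D)/\epsilon)$. Any algorithm that lists all pairs of similarity at least $\epsilon$ must produce $\Omega(DL)$ records in the worst case.*

*Proof.* Let each coin be *owned* by the word of its pair with the smaller count, breaking ties alphabetically. A word $x$ lies in $\#(x)$ documents and has at most $L-1$ partners in each, so it owns at most $(L-1)\#(x)$ coins. By (1), each of these has bias at most $\gamma/\#(x)$. The number $S_x$ of heads among them therefore satisfies
$$E[S_x]\le(L-1)\#(x)\cdot\frac{\gamma}{\#(x)}=\gamma(L-1). \tag{4}$$
There are $D$ owners, so $E[S]\le\gamma(L-1)D$. The tail bound is (3).

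For the converse, take $\lfloor D/L\rfloor$ disjoint documents of size $L$ and repeat each $r=\lceil\gamma\rceil$ times. Put each leftover word in a document of its own. The number of co-occurring pairs is $\lfloor D/L\rfloor\binom L2\ge(L-1)D/4$. Each has similarity 1, so it must be listed. Each also has $r$ coins of bias $\gamma/r$, so it contributes $\gamma$ to $E[S]$. ∎

**Theorem 3 (reduce keys).** *Every key receives at most $\gamma$ records in expectation. If $\gamma\ge2\ln D$, then with probability at least $1-D^{-2}$ every key receives fewer than $4\gamma$ records and every word owns fewer than $4\gamma(L-1)$ emissions.*

*Proof.* The mean of $X_{xy}$ is $\#(x,y)q(x,y)\le\gamma s(x,y)\le\gamma$. By (3) and (4), each of the $\binom D2+D\le D^2$ stated bounds fails with probability at most $e^{-2\gamma}\le D^{-4}$. ∎

### 5.2 Jaccard Similarity

For $\mathrm{Jac}(x,y)=\#(x,y)/(\#(x)+\#(y)-\#(x,y))$, Bosagh Zadeh and Goel use a sampled form of MinHash (Broder, 1997). Each coin already belongs to one word, so their argument needs no change.

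Let $k=\lceil p/\epsilon\rceil$ and $\beta=3\ln(Dk)$. Give each document $t$ independent uniform values $h_1(t),\dots,h_k(t)\in[0,1]$. For each $x\in t$, the mapper sends $h_j(t)$ to the key $(x,j)$ if $h_j(t)\le\beta/\#(x)$. Each key keeps its minimum. The estimate for $x,y$ is the fraction of indices $j$ at which their minima agree. Unsampled MinHash is the same procedure without the threshold.

**Theorem 4.** *Each key receives at most $\beta$ records in expectation. Hence $E[S]\le Dk\beta$, which is $O((D/\epsilon)\log(D/\epsilon))$ for constant $p$. With probability at least $1-(Dk)^{-2}$, all estimates equal those of unsampled MinHash. The latter satisfy the bounds of Theorem 1 with $s=\mathrm{Jac}$.*

*Proof.* The key $(x,j)$ has $\#(x)$ independent coins of bias $\min\{1,\beta/\#(x)\}$. Its mean load is therefore at most $\beta$, and it is empty with probability at most $e^{-\beta}=(Dk)^{-3}$. A nonempty key contains the true minimum, so a union bound over the $Dk$ keys gives the agreement with unsampled MinHash.

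Among the documents containing $x$ or $y$, consider the one with the smallest $h_j$. Almost surely, the true minima agree exactly when this document contains both words, which has probability $\mathrm{Jac}(x,y)$. If $\mathrm{Jac}(x,y)\ge\epsilon$, the number of agreements is thus binomial with mean at least $p$, and (2) applies. ∎

## 6. Cosine Similarity in a Stream

Now a fixed sequence of documents arrives one at a time. Let $m_i$ and $q_i$ denote $m$ and $q$ computed from the first $i$ documents. The streaming algorithm of Bosagh Zadeh and Goel has two operations.

**Update.** When $t_i$ arrives, increment the counters of its words. Then, for each pair $\{x,y\}\subseteq t_i$, store a record independently with probability $q_i(x,y)$, and label it with that probability.

**Query.** At time $n$, for words $x,y$ that have appeared, count each of their records independently with probability $q_n(x,y)/q_i(x,y)$, where $q_i(x,y)$ is its label. Divide the result by $\min\{\gamma,m_n(x,y)\}$. The ratio $q_n/q_i$ is at most 1 because counts only grow.

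**Theorem 5.** *The answer to each query satisfies Theorem 1 for the documents seen so far. The expected number of records ever stored is at most $B=\gamma(L-1)D(1+\ln N)$, and the number is less than $4B$ with probability at least $1-e^{-2B}$. For $p=\Theta(\log D)$ and $N\ge2$, the memory is therefore $O(DL\log(N)\log(D)/\epsilon)$ in expectation and with high probability.*

*Proof.* Each co-occurrence is stored and then counted with probability $q_i\cdot q_n/q_i=q_n$, independently of the others. So the answer has the same distribution as the estimate of Section 5 on the first $n$ documents.

Give each update coin to the word that is rarer when the coin is flipped. At its $j$th occurrence, a word receives at most $L-1$ coins, each of bias at most $\gamma/j$ by (1). The expected number of records that it owns is at most
$$\gamma(L-1)\sum_{j=1}^N\frac1j\le\gamma(L-1)(1+\ln N).$$
Multiply by $D$ and apply (3). The $D$ counters do not change the order of the bound. ∎

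The harmonic sum is the one familiar from reservoir sampling (Vitter, 1985).

## 7. Other Similarity Measures

**Theorem 6.** *Theorems 1, 2, 3 and 5 hold for overlap and Dice similarity, with the same constants.*

*Proof.* The MapReduce upper bounds use no property of $m$ other than (1). The lower bound also uses that $m=r$ when both counts equal $r$. The streaming algorithm also uses that $m$ is nondecreasing in the counts. Both measures have all three properties. ∎

For overlap, the constant in $E[S]\le\gamma(L-1)D$ is optimal. Fix a set $K$ of $L-1$ words, and for each word $z\notin K$ take $\lceil\gamma\rceil$ copies of the document $K\cup\{z\}$. Every pair with exactly one word in $K$ contributes $\gamma$ to $E[S]$. Hence $E[S]\ge\gamma(L-1)(D-L+1)$, which matches the upper bound as $D/L\to\infty$.

## 8. Cross Products

The proof bounds the emissions that a word *owns*. It does not bound the emissions in which a word *appears*, and these can grow with $N$. Take the $N$ documents
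$$\{x_1,x_2,y_1\},\ \dots,\ \{x_1,x_2,y_{N-2}\},\ \{x_1,x_2\},\ \{x_1,x_2\}.$$
For $N\ge\gamma^2$, cosine sampling emits $2\gamma(N-2)/\sqrt N$ pairs of the form $\{x_a,y_b\}$ in expectation. All of them are owned by the words $y_b$.

Section 8 of the original paper remarks, without proof, that the shuffle bound persists when $D$ chosen vectors are compared with $N-D$ others. With $x_1,x_2$ as the chosen vectors, the example shows that a bound of $O(\gamma LD)$ needs a further hypothesis. One sufficient hypothesis is that every compared pair has a chosen word as its rarer member, since then (4) applies with only $D$ owners. The numbered theorems of the original paper are unaffected.

## 9. Conclusions and Future Directions

DISCO is independent of the dimension because a word's frequency multiplies the number of coins it can own and divides their bias. Once each coin belongs to its rarer word, this cancellation is the whole proof, for three similarity measures and for both MapReduce and streams. Theorem 3 also shows that routing records to their owners gives every reducer $O(\gamma L)$ records with high probability. Whether this routing helps in practice remains to be tested.
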